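\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Perf}{\mathit{Perf}}
\newcommand{\AUC}{\mathit{AUC}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Var}{Var}

\title{How Many Relations Can One Edge Hide?\\ The Optimal Attack Tolerance of Link Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People can conceal relationships from link prediction algorithms by removing and adding other edges, and one modification may conceal many relationships at once. We determine how much of this fragility is unavoidable. Suppose that $k$ random edges are secret in a network with $m$ edges and $N$ pairs of nodes, where $k\to\infty$ and $m/k$ is polynomially large. Suppose also that $\Lambda=\log(N/k)/\log(m/k)$ stays away from the integers. We prove that every link predictor has a defended version against which, on every network, a removed edge hides at most $\rho$ secret links and an added edge hides at most $\rho\lfloor\Lambda\rfloor$, up to $o(k)$ links in total. Here $\rho\in(0,1)$ is any constant, and the benchmark is the original predictor run on an unattacked sample containing a fraction $\rho$ of the non-secret edges. Both coefficients are optimal. Thus the worst-case exchange rate between befriending and unfriending is an integer, and in sparse networks it favours befriending. The defence takes exponential time, which is unavoidable for black-box defences.
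\end{abstract}

\section*{Introduction}

A relationship that is never declared can often be inferred from those that are. Waniek et al.~\cite{waniek} studied how \emph{evaders} can resist such inference by a \emph{seeker}. They proved that optimal rewiring is NP-hard against nine similarity indices, and proposed two heuristics. One, CTR, removes an edge that supports as many secret links as possible. The other, OTC, adds edges. In their experiments, four modifications per randomly chosen secret link degraded the indices, and removals worked better than additions. They ended by calling for predictors that withstand such attacks.

Subsequent work refined the complexity of attacking a given index~\cite{zhouattack,dey}, and defended the seeker by granting it queries that cannot be falsified~\cite{zhourobust}. General defences have come from the study of data poisoning. If a predictor sees each edge with probability $\rho$, then $b$ modifications reach it with probability at most $\rho b$~\cite{levine,jia}. This says nothing once the \emph{total} budget exceeds $1/\rho$, however many links are to be hidden. Near-optimal rates are known for one target and a hypothesis class of bounded VC dimension~\cite{hanneke,chornomaz}. Closest to our setting are collective certificates, which count the predictions that a single attack can change. These depend on the locality of the predictor~\cite{schuchardt} or on the votes of a given ensemble~\cite{chen}.

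We ask two questions: (i) if the seeker responds as well as possible, how many secret links can one modification hide? and (ii) is unfriending still the stronger move? We answer both exactly in the worst case, with no assumption on the network or the predictor. In particular, the seeker can eliminate the economy of scale that CTR seeks, since a removal need never hide more than one link on average. Additions retain an economy of scale, and its size is an integer determined by $N$, $m$ and $k$.

\section*{Results}

\subsection*{Theoretical Analysis}

Let $X$ be the set of all $N=\binom n2$ pairs of $n$ nodes. A \emph{predictor} is any map, possibly randomized, from edge sets $S\subseteq X$ to orderings of $X$ in which $S$ comes last. It may use the names and attributes of nodes. A \emph{gain} is a non-increasing function $\varphi:\{1,\dots,N\}\to[0,1]$. The gain $\varphi(i)=1-i/N$ measures the area under the ROC curve, $\AUC$ (Section~\ref{s:metrics}), and a step function measures recall in a list of given length.

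\begin{definition}[The Hiding Game]
A network $E\subseteq X$ has $m$ edges, of which a uniformly random set $H$ of $k$ are secret. An \emph{attack} chooses $R\subseteq E\setminus H$ and $A\subseteq X\setminus E$, and publishes $B=(E\setminus(H\cup R))\cup A$. It may depend on $E$, on $H$ and on the seeker's predictor, but not on the seeker's random choices. Write $r=\Ex|R|$ and $a=\Ex|A|$. The performance of a predictor $g$ is
\[
\Perf(g)=\frac1k\,\Ex\sum_{e\in H}\varphi\big(\text{position of $e$ in $g(B)$}\big).
\]
The \emph{benchmark} $\alpha_\rho(f)$ is the performance of $f$ when there is no attack and $f$ receives each edge of $E\setminus H$ independently with probability $\rho$.
\end{definition}

Multiplying a loss of performance by $k$ expresses it as a number of hidden links, where a link whose gain falls from $1$ to $0$ counts as one. Throughout, $n\to\infty$, the rate $\rho\in(0,1)$ is constant, and
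\[
k\to\infty,\qquad L:=m/k\ge n^{\Omega(1)},\qquad \Lambda:=\frac{\log(N/k)}{\log(m/k)} .
\]

\begin{theorem}\label{t:main}
Let $\lambda$ be an integer with $\limsup\Lambda<\lambda+1$. For every predictor $f$ and every gain there is a predictor $f^*$ such that, on every network with $m$ edges and against every attack,
\[
\Perf(f^*)\ \ge\ \alpha_\rho(f)-\rho\,\frac{r+\lambda a}{k}-o(1).
\]
The term $o(1)$ is uniform in the predictor, the gain, the network and the attack.
\end{theorem}

The loss depends only on the budget \emph{per secret link}. With $\rho=0.99$, the benchmark is the accuracy of $f$ on almost the whole unattacked network. If $f$ is accurate on smaller samples, the tolerance grows in proportion to $1/\rho$. Neither coefficient can be reduced, as we prove in Section~\ref{s:lower}.

\begin{theorem}\label{t:lower}
Let $\lambda\ge1$ be an integer with $\liminf\Lambda>\lambda$, let $\zeta>0$, and let $\varphi(i)=1-i/N$. For all large $n$ there are a random network with $m$ edges, a predictor $f$, and an attack with $a=0$ and $r=\Theta(k)$, such that every predictor $g$ satisfies
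\[
\Perf(g)\ \le\ \alpha_\rho(f)-(1-\zeta)\,\rho\,\frac{r+\lambda a}{k}.
\]
The same statement holds with $r=0$ and $a=\Theta(k)$. All quantities are averaged over the network, and $g$ may know its distribution and the attack strategy.
\end{theorem}

When $\Lambda$ tends to a non-integer, the two theorems match, and one addition is worth exactly $\lfloor\Lambda\rfloor$ removals. For example, let the average degree be constant and let $k=n^\beta$ with $0<\beta<1$. Then $\Lambda\to1+1/(1-\beta)$. The exchange rate is $2$ for $\beta<1/2$, it is $3$ for $1/2<\beta<2/3$, it is $4$ for $2/3<\beta<3/4$, and so on.

Our predictor $f^*$ is not computationally efficient. No generic construction can be (Section~\ref{s:oracle}).

\begin{theorem}\label{t:oracle}
Let $m=n$, $k=\lceil\sqrt n\,\rceil$ and $\varphi(i)=1-i/N$. For every defence that accesses $f$ only through at most $2^{n^{1/3}}$ calls, there are a predictor $f$, a network, and an attack with $r=o(k)$ and $a=0$, such that $\alpha_\rho(f)=1-o(1)$ while the defence has performance at most $1/2+o(1)$.
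\end{theorem}

\subsection*{The SRC Defence}

We call the predictor $f^*$ \emph{Sample-Repair-Centre} (SRC). For $S\subseteq X$, let $u_S(e)$ be the expected gain of the pair $e$ in $f(S)$. Any convex combination of the vectors $u_S\in[0,1]^X$ can be realized by drawing $S$ and running $f$. For tuples of edge sets, $|Y\sd W|$ denotes the total size of the componentwise symmetric differences. Given $\varepsilon\in(0,1/4)$, put
\[
q=\Big\lceil\frac4\varepsilon\Big\rceil,\quad \nu=\frac{\varepsilon}{q+1},\quad p=\frac{\lceil mL^{-\varepsilon}\rceil}{N},\quad \theta=L^{-1/q},\quad \ell=\ln((q+2)N),\quad \kappa=\frac\ell\varepsilon,\quad c_i=\frac{2\cdot7^i\ell}{\theta^2}.
\]
\begin{itemize}
\item \emph{Sample.} Put each edge of $B$ into $S$ with probability $\rho$. Put each remaining edge into each of the validation sets $V_0,\dots,V_q$ with probability $\nu$. Then add to $S$ a \emph{noise} set $Q$, which contains each pair of $X$ with probability $p$. All choices are independent.
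\item \emph{Repair.} Let $\Psi_0(S,V_0)=u_{S'}$, where $S'\subseteq X$ maximizes $\sum_{e\in V_0}u_{S'}(e)-\kappa|S'\sd S|$.
\item \emph{Centre.} For $i=1,\dots,q$ and $Y=(S,V_0,\dots,V_{i-1})$, let $\Psi_i(Y,V_i)=\Ex_{W\sim\pi}\Psi_{i-1}(W)$, where the distribution $\pi$ on tuples maximizes
\begin{equation}\label{e:centre}
\sum_{e\in V_i}\Var_{W\sim\pi}\big[\Psi_{i-1}(W)(e)\big]-3c_{i-1}\,\Ex_{W\sim\pi}|W\sd Y|.
\end{equation}
\end{itemize}
These maps are defined on all tuples, with ties broken by a fixed rule. SRC realizes $\Psi(Z)$, where $\Psi=\Psi_q$ and $Z=(S,V_0,\dots,V_q)$. It then moves $B$ to the end of the ordering, which cannot hurt a secret link.

Repairing restores the overall accuracy of $f$. Centring moves the prediction to the centre of the predictions made on nearby inputs, as \eqref{e:centre} is a penalized dual of the smallest enclosing ball problem. The noise makes it expensive for added edges to cooperate. Sampling and noise are familiar from randomized smoothing~\cite{jia,bojchevski}, and stability through strong convexity from~\cite{bousquet}. To our knowledge, the repeated centring and the integrality argument below are new.

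\section*{Materials and Methods}

\subsection*{Three Lemmas}

Make the sampling choices for all pairs in advance. Let $S^0,V_0^0,\dots,V_q^0$ be the samples that they would select from $E\setminus H$, before the noise is added. Put
\[
Z^0=(S^0\cup Q,V_0^0,\dots,V_q^0),\qquad U=E\setminus(S^0\cup V_0^0\cup\dots\cup V_q^0).
\]
The probability of given samples is the same for every $H$ disjoint from them. Hence $H$ is uniform in $E\setminus S^0$ given $S^0$, and uniform in $U$ given all these samples and $Q$. The first lemma is proved in Section~\ref{s:stable}.

\begin{lemma}[Stability]\label{l:stable}
Fix $\varepsilon$. With probability $1-o(1)$, uniformly in $f$, $\varphi$ and $E$, we have $|U|\ge(1-\rho)m/2$, $|Q|\le2m$, and:
\begin{enumerate}[label=(\alph*)]
\item the average of $\Psi(Z^0)$ over $U$ is at least the average of $u_{S^0}$ over $E\setminus S^0$, minus $4\varepsilon$;
\item for every $Z$ with $|Z\sd Z^0|\le2k$, at most $kL^\varepsilon$ edges $e\in U$ have $|\Psi(Z)(e)-\Psi(Z^0)(e)|>\varepsilon$.
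\end{enumerate}
\end{lemma}

From now on $\varepsilon\to0$, slowly enough for the lemma to remain true. By (b), an attack affects few edges, so it must \emph{describe} the secret links that it hides. Call $\log_2L$ bits a \emph{unit}. A secret link costs one unit, a removal carries one unit, and an addition carries $\Lambda$ units. The main difficulty is to show that additions cannot pool the fractional parts of $\Lambda$.

We measure descriptions by prefix Kolmogorov complexity. Let the string $\mathcal O$ list $n,k,p,E,S^0$, the sets $V_i^0$, and, for all tuples $Z,Z'$, the sets
\[
D(Z,Z')=\{e\in U:|\Psi(Z)(e)-\Psi(Z')(e)|>2\varepsilon\}.
\]
Let $\K(x\mid y)$ be the complexity of $x$ given $y$ and $\mathcal O$, in units. We use three standard facts~\cite{livitanyi}.
\begin{itemize}
\item \emph{Kraft's inequality:} $\sum_xL^{-\K(x\mid y)}\le1$.
\item \emph{Coding theorem:} if $\mu\ge0$ has sum at most $1$ and is lower semicomputable from $\mathcal O$ by a fixed program, then $\mu(x)=O(L^{-\K(x)})$.
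\item \emph{Symmetry of information:} for $x,y$ of length polynomial in $n$, $\K(x,y\mid z)=\K(x\mid z)+\K(y\mid x,z)$ up to $O(\log n)$ bits.
\end{itemize}
We write $x\lesssim y$ for $x\le y+o(k)$, with an error uniform over the sets and outcomes under discussion. Note that $O(k)$ bits, $O(\log n)$ bits and $o(k\log n)$ bits all amount to $o(k)$ units.

Fix a constant $\gamma\in(\lambda-1,\lambda)$ with $\gamma>\limsup\Lambda-1$. Then $\log_L(1/p)\le\gamma$ for large $n$. Let $R'\subseteq R$ and $A'\subseteq A$ consist of the modified pairs that the sampling choices assign to $S$. The second lemma says that added edges convey information through the noise only if they can be identified, and then at most $\gamma$ units each (Section~\ref{s:noise}).

\begin{lemma}[Noise]\label{l:noise}
With probability $1-o(1)$, every $J\subseteq H$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item $|J|\lesssim\K(J\mid Q)$;
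\item if $|A'|\le k$, then for every $F\subseteq A'$ there is $T\subseteq F$ with
\[
\K(T\mid J,Q\cup F)\lesssim0\qquad\text{and}\qquad |J|\lesssim\K(J\mid Q\cup F)+\gamma|T|.
\]
\end{enumerate}
\end{lemma}

The third lemma is purely combinatorial, and it is where the integrality of $\lambda$ is used (Section~\ref{s:integer}).

\begin{lemma}[Integrality]\label{l:integer}
Fix an integer $\lambda\ge1$, $\gamma\in(\lambda-1,\lambda)$ and $\eta>0$. Along a sequence with $k\to\infty$, let $F,H$ be disjoint sets of size at most $k$, let $b\ge0$, and let $h\ge0$ be a function on the subsets of $F\cup H$. Write $h(S'\mid S)=h(S\cup S')-h(S)$. Suppose that:
\begin{enumerate}[label=(\roman*)]
\item $h(S)\lesssim|S|$, \ $h(S)\lesssim h(S\cup S')$, \ and \ $h(S\cup S')+h(S\cap S')\lesssim h(S)+h(S')$;
\item for every $J\subseteq H$, some $T\subseteq F$ has $h(T\mid J)\lesssim0$ and $|J|\lesssim h(J)+b+\gamma|T|$;
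\item for every $T\subseteq F$, some $J\subseteq H$ has $h(J\mid T)\lesssim0$ and $(1+\eta)b+(\lambda+\eta)|T|\lesssim|J|$.
\end{enumerate}
Then $b+|F|=o(k)$.
\end{lemma}

\subsection*{Analysing SRC}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We may assume $\rho(r+\lambda a)\le k$. The actual validation sets $\mathbf V=(V_0,\dots,V_q)$ differ from the sets $V_i^0$ in at most $\varepsilon k/\rho$ places in expectation. With probability $1-o(1)$ they differ in at most $\sqrt\varepsilon\,k$ places, and then $\K(\mathbf V)\lesssim0$. Assume this event and those of Lemmas~\ref{l:stable} and~\ref{l:noise}. For $C\subseteq R'$ and $F\subseteq A'$, put
\[
Z(C,F)=\big((S^0\setminus C)\cup Q\cup F,\ \mathbf V\big),\qquad
\Gamma(C,F)=\sum_{e\in H}\big(\Psi(Z^0)(e)-\Psi(Z(C,F))(e)\big).
\]
The actual input to $\Psi$ is $Z(R',A')$. We claim that, for each fixed $\eta>0$,
\begin{equation}\label{e:claim}
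\Gamma(R',A')\lesssim(1+\eta)|R'|+(\lambda+\eta)|A'|.
\end{equation}
Since $\Gamma\le k$, we may assume $|R'|+|A'|\le k$. Then every $Z(C,F)$ is within distance $2k$ of $Z^0$.

Choose $(C,F)$ to maximize $\Gamma(C,F)-(1+\eta)|C|-(\lambda+\eta)|F|$. Maximality gives $F\cap Q=\emptyset$. We check the hypotheses of Lemma~\ref{l:integer} for $b=|C|$ and $h(S)=\K(S\mid Q\cup F,C)$.

(i) A set $S\subseteq F\cup H$ lies in the known set $Q\cup F\cup E$ of size $O(m)$, so it can be described in $|S|\log_2L+O(k+\log n)$ bits. A subset of a known set of size at most $2k$ costs $O(k)$ bits. This gives the second inequality. With symmetry of information, it also shows that $h(S'\mid S)=\K(S'\mid S,Q\cup F,C)\pm o(k)$. The third inequality is $h(S'\mid S)\lesssim h(S'\mid S\cap S')$, which holds because $S\cap S'$ costs $O(k)$ bits given $S$.

(ii) This follows from Lemma~\ref{l:noise}(b), because $C\subseteq E$ gives $\K(C)\lesssim|C|$.

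(iii) Given $T$, let $D=D(Z(C,F),Z(\emptyset,F\setminus T))$ and $J=H\cap D$. The set $D$ is computable from $\mathcal O,Q\cup F,C,T$ and $\mathbf V$. By Lemma~\ref{l:stable}(b), $|D|\le2kL^\varepsilon$, so specifying $J$ within $D$ costs $\varepsilon k+o(k)$ units. Thus $h(J\mid T)\lesssim0$. By maximality,
\[
(1+\eta)|C|+(\lambda+\eta)|T|\le\Gamma(C,F)-\Gamma(\emptyset,F\setminus T)\le|J|+2\varepsilon k .
\]

Lemma~\ref{l:integer} applies along every sequence of instances and outcomes, so $|C|+|F|=o(k)$ uniformly. Hence $Z(C,F)$ has complexity $o(k)$ given $Q$. By Lemma~\ref{l:stable}(b), so does $H\cap D(Z(C,F),Z^0)$. This set has size $o(k)$ by Lemma~\ref{l:noise}(a), so $\Gamma(C,F)\lesssim0$. Maximality now gives \eqref{e:claim}.

By Lemma~\ref{l:stable}(a) and the conditional uniformity of $H$, we have $\Ex\sum_{e\in H}\Psi(Z^0)(e)\ge k\alpha_\rho(f)-o(k)$. Also $\Ex|R'|=\rho r$ and $\Ex|A'|=\rho a$, and the excluded outcomes contribute $o(k)$ to $\Ex\Gamma$. Therefore $\Perf(f^*)\ge\alpha_\rho(f)-\rho(r+\lambda a)/k-\eta-o(1)$. Since SRC does not depend on $\eta$, the theorem follows.
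\end{proof}

\section*{Conclusion}

Every link predictor can be defended so that, in the sense of Theorem~\ref{t:main}, a removal hides at most $\rho$ secret links and an addition at most $\rho\lfloor\Lambda\rfloor$. Away from integer values of $\Lambda$, no general defence does better. The advantage of unfriending observed in~\cite{waniek} therefore does not extend to the worst case against an optimal seeker.

These results concern information rather than practical algorithms. The networks of Theorem~\ref{t:lower} are constructed for the purpose, and its predictors use node names. We have not treated average precision, secret sets containing a constant fraction of the edges, or the transition at integer values of $\Lambda$. It also remains open which of the classical indices admit a polynomial-time defence with the same guarantee.

\appendix
\renewcommand{\thesection}{S\arabic{section}}

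\section*{Organization of the Appendix}
\begin{itemize}
\item Section~\ref{s:metrics} relates our performance measure to $\AUC$ and to deterministic indices.
\item Sections~\ref{s:stable}--\ref{s:integer} prove the three lemmas.
\item Sections~\ref{s:lower} and~\ref{s:oracle} prove Theorems~\ref{t:lower} and~\ref{t:oracle}.
\end{itemize}

\section{Performance Metrics}\label{s:metrics}

If the secret links have average position $\bar i$, then $1-\AUC=(\bar i-(k+1)/2)/(N-|B|-k)$. Hence $\AUC$ differs from $1-\bar i/N$ by at most $(|B|+k)/N$. This is $o(1)$ in expectation when $m=o(N)$ and $a=O(k)$.

SRC also yields a deterministic similarity index: order the pairs by their expected position under SRC. Any $j$ pairs have average expected position at least $(j+1)/2$, so the new position of a pair is at most twice its expected position. For $\varphi(i)=1-i/N$, the quantity $1-\Perf$ therefore at most doubles, even when the evaders optimize against this index.

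\section{Proof of Lemma~\ref{l:stable}}\label{s:stable}

The idea is to maintain a bound $c\,d+D$ on the squared change of the prediction caused by $d$ modifications. Each centring round multiplies $c$ by $7$ and $D$ by about $24\theta$.

\begin{proof}
Condition on $H$, $S^0$ and $Q$, and let $P=E\setminus(H\cup S^0)$. With probability $1-o(1)$ we have $|P|=(1-\rho+o(1))m$ and $|Q|\le2pN$. The sets $V_i^0$ are independent samples of $P$ at rate $\nu$. Put
\[
v=\nu|P|=\Theta(m),\qquad \langle x,y\rangle=\nu\sum_{e\in P}x(e)y(e),\qquad \mathrm{acc}(x)=\nu\sum_{e\in P}x(e),
\]
and let $\langle x,y\rangle_V=\sum_{e\in V}x(e)y(e)$. Let $V$ be one of these samples, $g:P\to[-1,1]$ and $\vartheta\in(0,1]$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ and Markov's inequality give
\begin{equation}\label{e:bern}
\Pr\Big[\Big|\sum_{V}g-\nu\sum_Pg\Big|>\vartheta\nu\sum_Pg^2+\frac y\vartheta\Big]\le2e^{-y}.
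\end{equation}
For a tuple $W$, let $d(W)$ be its distance from the initial segment of $Z^0$ of the same length. For each length, $\sum_We^{-\ell d(W)}\le(1+e^{-\ell})^{(q+2)N}\le e$. The same bound holds for distances from any other fixed tuple.

\medskip\noindent\textbf{Repair.} Apply \eqref{e:bern} to each $u_{S'}$, with $\vartheta=\varepsilon$ and $y=\ell(|S'\sd S^0|+1)$. With probability $1-O(1/N)$, all $S'$ satisfy
\[
\Big|\sum_{V_0^0}u_{S'}-\mathrm{acc}(u_{S'})\Big|\le\varepsilon v+\kappa(|S'\sd S^0|+1).
\]
Let $\Phi$ be the repair objective at the input $(S^0,V_0^0)$. Then $\Phi(S')\le\mathrm{acc}(u_{S'})+\varepsilon v+\kappa$ and $\Phi(S^0)\ge\mathrm{acc}(u_{S^0})-\varepsilon v-\kappa$. The objective at an input $W$ differs from $\Phi$ by at most $\kappa(d(W)+|Q|)$. Since $\kappa(|Q|+1)=o(v)$,
\begin{equation}\label{e:repair}
\mathrm{acc}(\Psi_0(W))\ge\mathrm{acc}(u_{S^0})-2\varepsilon v-o(v)-2\kappa\,d(W).
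\end{equation}

\medskip\noindent\textbf{Centre.} Take $n$ so large that $24\theta\le1$, and put $D_i=(24\theta)^iv+c_i$. Writing $W^0$ for the appropriate initial segment of $Z^0$, we show by induction that, with probability $1-O(1/N)$, all $W$ satisfy
\begin{align}
\|\Psi_i(W)-\Psi_i(W^0)\|^2&\le c_i\,d(W)+D_i,\label{e:inv1}\\
\mathrm{acc}(\Psi_i(W))&\ge\mathrm{acc}(u_{S^0})-2\varepsilon v-o(v)-2\cdot6^i\kappa\,d(W).\label{e:inv2}
\end{align}
For $i=0$, \eqref{e:inv1} is trivial and \eqref{e:inv2} is \eqref{e:repair}.

Assume both for $i-1$. Write $c=c_{i-1}$, $D=D_{i-1}$, $V^0=V_i^0$, $y_W=\Psi_{i-1}(W)-\Psi_{i-1}(W^0)$ and $\omega(W)=c\,d(W)+D$. The vectors $y_W$ are independent of $V^0$. Apply \eqref{e:bern} to $g=y_Wy_{W'}$ with $\vartheta=\theta$ and $y=\ell(d(W)+d(W')+1)$. We have $g^2\le(y_W^2+y_{W'}^2)/2$, $\ell/\theta\le\theta c/2$ and $c\le D$. So with probability $1-O(1/N)$, all $W,W'$ satisfy
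\begin{equation}\label{e:gram}
\big|\langle y_W,y_{W'}\rangle_{V^0}-\langle y_W,y_{W'}\rangle\big|\le\theta\big(\omega(W)+\omega(W')\big).
\end{equation}
Extend $y$, $d$ and $\omega$ to distributions by taking expectations. By bilinearity, \eqref{e:gram} holds for distributions too.

Let $\Phi$ now be the objective \eqref{e:centre} at $(W^0,V^0)$, and let $\pi_0$ be its chosen maximizer. A point mass at $W^0$ shows that $\Phi(\pi_0)\ge0$. For every $\pi$, \eqref{e:inv1} and \eqref{e:gram} give
\[
\Phi(\pi)\le\Ex_\pi\|y_W\|_{V^0}^2-3c\,d(\pi)\le2\omega(\pi)-3c\,d(\pi)=2D-c\,d(\pi).
\]
Now let $\pi$ be the maximizer at an input at distance $t$ from $(W^0,V^0)$. Its objective differs from $\Phi$ by at most $3ct$, so $\Phi(\pi)\ge\Phi(\pi_0)-6ct$. Consequently
\begin{equation}\label{e:near}
c\,d(\pi_0)\le2D,\qquad c\,d(\pi)\le2D+6ct.
\end{equation}
The function $\Phi(\pi)$ is linear in $\pi$ apart from the term $-\|y_\pi\|_{V^0}^2$. Optimality of $\pi_0$ on the segment towards $\pi$ therefore gives $\|y_\pi-y_{\pi_0}\|_{V^0}^2\le\Phi(\pi_0)-\Phi(\pi)\le6ct$. By \eqref{e:gram} and \eqref{e:near},
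\[
\|y_\pi-y_{\pi_0}\|^2\le6ct+4\theta\big(\omega(\pi)+\omega(\pi_0)\big)\le6ct+24\theta(D+ct)\le c_it+D_i .
\]
This is \eqref{e:inv1} for $i$. For \eqref{e:inv2}, average the preceding case over $\pi$ and use $d(\pi)\le2D/c+6t$. The additional error is $O(\kappa D/c)=O(\theta^2v)=o(v)$.

\medskip\noindent\textbf{Completion.} By \eqref{e:inv2}, the average of $\Psi(Z^0)$ over $P$ is at least that of $u_{S^0}$ minus $2\varepsilon+o(1)$. The set $P$ omits a fraction $o(1)$ of $E\setminus S^0$. With probability $1-o(1)$, the set $U$ omits a fraction at most $\varepsilon+o(1)$. This proves (a) and the bound on $|U|$.

Since $\theta^qv\le k$ and $c_q=O(\ell L^{\varepsilon/2})$, the right side of \eqref{e:inv1} is $O(k\ell L^{\varepsilon/2})$ when $i=q$ and $d(W)\le2k$. So $O(k\ell L^{\varepsilon/2})$ coordinates in $P$ change by more than $\varepsilon$. As $U\subseteq P\cup H$, this proves (b).
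\end{proof}

\section{Proof of Lemma~\ref{l:noise}}\label{s:noise}

For (b) we count the alternatives to $F$ inside $Q\cup F$ by their overlap with $F$. This idea comes from proofs of the spread lemma~\cite{alwz,mnsz}.

\begin{proof}
(a) Given $\mathcal O$ and $Q$, a fixed set $J$ lies in $H$ with probability at most $(k/|U|)^{|J|}$. By Kraft's inequality, $\sum_{J\subseteq H}(|U|/k)^{|J|}L^{-\K(J\mid Q)}$ has expectation at most $1$. With probability $1-o(1)$ this sum is at most $2^k$ and $|U|/k=\Omega(L)$, which gives (a).

(b) Condition on $\mathcal O$, $H$ and $A'$, with $|A'|\le k$. The noise $Q$ is independent of these. Put $\gamma'=\log_L(1/p)\le\gamma$.

By the coding theorem, $\Ex_QL^{-\K(x\mid Q)}=O(L^{-\K(x)})$. The law of $Q\cup F$ has density at most $p^{-|F|}$ with respect to that of $Q$. Apply Markov's inequality with factor $8^k$ to each of the at most $4^k$ pairs $(J,F)$. With probability $1-o(1)$, all of them satisfy
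\begin{equation}\label{e:capacity}
\K(J,F)\lesssim\K(J,F\mid Q\cup F)+\gamma'|F|.
\end{equation}

For each pair $(J,F)$, let $\mathcal F$ be the family of sets $F'\subseteq X$ with $|F'|=|F|$ and $\K(F'\mid J)\le\K(F\mid J)$. It does not depend on $Q$, and $|\mathcal F|\le L^{\K(F\mid J)}$. For $T\subseteq F$, let $M_T$ count the members $F'\subseteq Q\cup F$ with $F'\cap F=T$. Then $\Ex M_T\le|\mathcal F|\,p^{|F|-|T|}$. There are at most $8^k$ triples $(J,F,T)$, so with probability $1-o(1)$ all of them satisfy $M_T\le16^k|\mathcal F|\,p^{|F|-|T|}$.

Fix $J$ and $F$. Let $M=\sum_TM_T\ge1$, and choose $T$ with $M_T\ge2^{-k}M$. The $M$ members of $\mathcal F$ inside $Q\cup F$ can be enumerated from $\mathcal O$, $J$, $Q\cup F$ and $O(\log n)$ further bits. One of them is $F$, so
\begin{equation}\label{e:decode}
\K(F\mid J,Q\cup F)\lesssim\log_LM\lesssim\K(F\mid J)-\gamma'(|F|-|T|).
\end{equation}
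Each member has at most $2^k$ subsets. Hence at most $2^{2k+1}$ sets lie in at least $2^{\lfloor\log_2M\rfloor-k}$ of the $M$ members. These sets include $T$, and they can be enumerated once $\lfloor\log_2M\rfloor$ is also given. Therefore $\K(T\mid J,Q\cup F)\lesssim0$.

Finally, symmetry of information, \eqref{e:capacity} and \eqref{e:decode} give
\[
\K(J)+\K(F\mid J)\lesssim\K(J\mid Q\cup F)+\K(F\mid J,Q\cup F)+\gamma'|F|\lesssim\K(J\mid Q\cup F)+\K(F\mid J)+\gamma'|T|.
\]
Cancel $\K(F\mid J)$, and use $|J|\lesssim\K(J\mid Q)\lesssim\K(J)$.
\end{proof}

\section{Proof of Lemma~\ref{l:integer}}\label{s:integer}

We first give the intuition. The \emph{closure} of a set consists of everything that it determines. We show that the closure of a sparse random subset of $F$ is nearly a disjoint union of pieces, one for each selected element. Weight the elements of $H$ by $1$ and those of $F$ by $-\lambda$. By (iii), the pieces have positive weight on average. Their weights are integers, so some have weight at least $1$. Selecting only those pieces contradicts (ii).

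\begin{proof}
It suffices to prove the conclusion along a subsequence of any given subsequence. By (i), $h(S'\mid S_2)\lesssim h(S'\mid S_1)$ whenever $S_1\subseteq S_2$. For $t\in\{1,\frac12,\frac14,\dots\}$, let $Y_t$ contain each element of $F$ independently with probability $1-e^{-t}$. The union of two independent copies of $Y_t$ is distributed as $Y_{2t}$.

\medskip\noindent\textbf{Step 1: closed sets.} Let $\cl_\delta(S)$ be a largest set $S'\supseteq S$ with $h(S')\le h(S)+\delta k$, chosen by a fixed rule. Pass to a subsequence along which, for all $t$ and all $\delta\in\{1,\frac12,\frac13,\dots\}$,
\[
\Ex h(Y_t)/k\to g(t),\qquad \Ex|\cl_\delta(Y_t)|/k\to\psi_\delta(t).
\]
Let $\psi(t)$ be the monotone limit of $\psi_\delta(t)$ as $\delta\downarrow0$. By a diagonal argument there is a sequence $\delta_k\to0$ such that $\cl=\cl_{\delta_k}$ satisfies $\Ex|\cl(Y_t)|/k\to\psi(t)$ for every $t$. Note that $h(\cl(S))\lesssim h(S)$.

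Call a random set $S$ \emph{closed} if $\Ex|S'\setminus S|=o(k)$ for every jointly distributed $S'$ that always satisfies $h(S'\mid S)\lesssim0$. The set $S=\cl(Y_t)$ is closed. Indeed, for every fixed $\delta$ we eventually have $|S\cup S'|\le|\cl_\delta(Y_t)|$, so $\limsup\Ex|S'\setminus S|/k\le\psi_\delta(t)-\psi(t)$. The intersection of two closed sets is also closed, since $h(S'\mid S_j)\lesssim h(S'\mid S_1\cap S_2)$ for $j=1,2$.

For closed $S$, apply (iii) to $S\cap F$ and (ii) to $S\cap H$. The resulting sets lie in $S$, apart from $o(k)$ elements in expectation. Thus
\[
(1+\eta)b+(\lambda+\eta)\Ex|S\cap F|\lesssim\Ex|S\cap H|\lesssim\Ex h(S)+b+\gamma\,\Ex|S\cap F|.
\]
Taking $S=\cl(Y_t)$ gives $\eta b\lesssim tk$ for every $t$, so $b=o(k)$. Put $w(S)=|S\cap H|-\lambda|S\cap F|$. For a constant $C_0$, every closed $S$ now satisfies
\begin{equation}\label{e:closed}
\Ex|S|\lesssim C_0\,\Ex h(S),\qquad
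\eta\,\Ex|S\cap F|\lesssim\Ex w(S)\lesssim\Ex h(S)-(\lambda-\gamma)\Ex|S\cap F|.
\end{equation}

\medskip\noindent\textbf{Step 2: a scale at which closure is additive.} By (i), $g(2t)\le2g(t)\le2t$. So $g(t)/t$ converges as $t\downarrow0$, and $2g(t)-g(2t)=o(t)$. Fix $\xi>0$. Since $\psi(t)/t\ge0$, this ratio cannot fall by $\xi$ at every halving of $t$ from some point on. We can therefore fix $t\le1/2$ such that
\begin{equation}\label{e:scale}
2g(t/2)-g(t)\le\xi t,\qquad 2g(t)-g(2t)\le\xi t,\qquad \psi(t)-2\psi(t/2)\le\xi t .
\end{equation}
Put $s=1-e^{-t}\in[t/2,1/2]$ and $\Delta=\xi tk$. From now on $k$ is large, and implied constants depend only on $\lambda,\gamma,\eta$.

For any two sets $Y,Y'$, (i) gives
\begin{equation}\label{e:meet}
h(\cl(Y)\cap\cl(Y'))\lesssim h(Y)+h(Y')-h(Y\cup Y').
\end{equation}
By \eqref{e:closed} and \eqref{e:scale}, the closures of two independent copies of $Y_t$, or of $Y_{t/2}$, thus share $O(\Delta)$ elements in expectation.

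Write $Y=Y^1\cup Y^2$, where $Y^1,Y^2$ are independent copies of $Y_{t/2}$. For $e\in F\cup H$, let $\chi_e(Y)$ be the indicator of $e\in\cl(Y)$, and let $\mu_e=\Ex\chi_e(Y)$. Since $\cl(Y)$ is closed, it contains $\cl(Y^1)\cup\cl(Y^2)$ apart from $o(k)$ elements in expectation. The bound on shared elements and the last inequality in \eqref{e:scale} give
\begin{equation}\label{e:additive}
\sum_e\mu_e^2=O(\Delta),\qquad\sum_e\Ex\big(\chi_e(Y)-\chi_e(Y^1)-\chi_e(Y^2)\big)^2=O(\Delta).
\end{equation}

\medskip\noindent\textbf{Step 3: linearization.} Expand $\chi_e(Y)$ in the orthonormal Fourier basis of the $s$-biased cube. Let $W_e$ be the sum of its squared coefficients of degree at least two. Conditioning on $Y^1$ preserves the orthogonality of the basis functions. It multiplies the squared norm of one of degree $j$ by $\sigma^j$, where $\sigma=e^{-t/2}/(1+e^{-t/2})\le1/2$. The squared distance from $\chi_e(Y)$ to the space of sums of a function of $Y^1$ and a function of $Y^2$ is therefore
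\[
\Var\chi_e(Y)-2\Var\Ex[\chi_e(Y)\mid Y^1]\ \ge\ W_e/2 .
\]
By \eqref{e:additive}, $\sum_eW_e=O(\Delta)$.

\medskip\noindent\textbf{Step 4: rounding.} This step is a biased form of the Friedgut--Kalai--Naor theorem~\cite{fkn,filmus}, which we prove directly. We find $n_{x,e}\in\{0,1\}$ such that $\tilde\chi_e(Y)=\sum_{x\in Y}n_{x,e}$ satisfies
\begin{equation}\label{e:round}
\Ex\tilde\chi_e(Y)\le8\mu_e,\qquad\Ex|\chi_e(Y)-\tilde\chi_e(Y)|=O(W_e+\mu_e^2).
\end{equation}
Drop the subscript $e$. If $\mu\ge1/4$, take all $n_x=0$. Otherwise, the degree-one part of $\chi$ is $y=\sum_x\beta_x(\mathbf 1_{x\in Y}-s)$, where
\[
\beta_x=\Ex[\chi\mid x\in Y]-\Ex[\chi\mid x\notin Y]\in[-2\mu,1].
\]
Let $n_x\in\{0,1\}$ be a nearest integer to $\beta_x$. Put $v=\Ex y^2=\Ex[\chi y]=s(1-s)\sum_x\beta_x^2=\mu-\mu^2-W$. Since $\chi\in\{0,1\}$, we have $y^4\ge4\chi y-3\chi$ pointwise. Hence
\[
4v-3\mu\le\Ex y^4\le s(1-s)\sum_x\beta_x^4+3v^2,
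\]
and so $s(1-s)\sum_x(\beta_x^2-\beta_x^4)\le3W+6\mu^2$. Also $(\beta_x-n_x)^2\le2(\beta_x^2-\beta_x^4)$ and $n_x\le4\beta_x^2$. These give $\Ex\tilde\chi\le8\mu$ and
\[
\Ex(\chi-\tilde\chi)^2=W+s(1-s)\sum_x(\beta_x-n_x)^2+(\mu-\Ex\tilde\chi)^2=O(W+\mu^2).
\]
As $\chi-\tilde\chi$ is an integer, \eqref{e:round} follows.

\medskip\noindent\textbf{Step 5: selecting the positive pieces.} For $x\in F$, define the \emph{integer} $w_x=\sum_{e\in H}n_{x,e}-\lambda\sum_{e\in F}n_{x,e}$. Put $F^+=\{x:w_x>0\}$ and $\Sigma=s\sum_{x\in F^+}w_x$. Integrality gives $s|F^+|\le\Sigma$. By \eqref{e:closed} and \eqref{e:round},
\begin{equation}\label{e:positive}
\eta s|F|\lesssim\Ex w(\cl(Y))\le\Sigma+O(\Delta).
\end{equation}

Let $Y'$ agree with $Y$ on $F^+$ and be resampled independently elsewhere. The set $S=\cl(Y)\cap\cl(Y')$ is closed and contains $Y\cap F^+$. Its indicator at $e$ is $\min(\chi_e(Y),\chi_e(Y'))$. Moreover,
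\[
0\le\min(\tilde\chi_e(Y),\tilde\chi_e(Y'))-\tilde\chi_e(Y\cap F^+)\le\tilde\chi_e(Y\setminus F^+)\,\tilde\chi_e(Y'\setminus F^+),
\]
and the right side has expectation at most $64\mu_e^2$. Therefore $\Ex w(S)\ge\Sigma-O(\Delta)$.

To bound $h(S)$, let $I=Y'\setminus F^+$. Extend $I$ by a fresh sample of $F^+$ to a set $Y''$, which is an independent copy of $Y$. By \eqref{e:meet} and (i),
\[
h(S)\lesssim|Y\cap F^+|+h(Y)+h(I)-h(Y\cup I)\lesssim|Y\cap F^+|+h(Y)+h(Y'')-h(Y\cup Y'').
\]
Thus $\Ex h(S)\le s|F^+|+O(\Delta)$ by \eqref{e:scale}. The last inequality in \eqref{e:closed} now gives
\[
\Sigma\le(1-\lambda+\gamma)\,s|F^+|+O(\Delta)\le(1-\lambda+\gamma)\,\Sigma+O(\Delta).
\]
Since $0<1-\lambda+\gamma<1$, we obtain $\Sigma=O(\Delta)$. By \eqref{e:positive}, $|F|=O(\xi k)$, and $\xi$ was arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{s:lower}

In the first construction, each of certain edges has a single witness, which the evaders remove. In the second, honest edges rule out $\lambda$ regions each, and the evaders imitate them.

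\begin{proof}
Fix a small $\delta>0$. Partition $X$ into a set $X_1$ of $(\delta+o(1))N$ pairs, a set of $o(N)$ \emph{reserved} pairs, and the \emph{background}. For some $m'=\Theta(m)$, the network will have $(\delta+o(1))m'$ edges in $X_1$, called \emph{targets}, and $(1-\delta+o(1))m'$ uniformly random background edges. Put $k'=km'/m$.

We use the following observation. Suppose that some secret links are \emph{marked} and that, given everything the seeker knows, each pair is a marked link with probability at most $(1+2\delta^2)k'/N$. Since $\sum_i(1-i/N)\le N/2$, the expected total gain from marked links is at most $(1/2+\delta^2)k'$.

\medskip\noindent\textbf{Removals.} Reserve no pairs, and let $m'=m$. Divide $X_1$ into couples of \emph{twins}, and let the targets be the union of $\lfloor\delta m/2\rfloor$ uniformly random couples. The predictor $f$ lists the twins of the targets it sees, then the background in random order, then the rest. A secret target has gain $1-o(1)$ with probability $\rho-o(1)$. A secret background edge has expected gain $(1+\delta)/2-o(1)$. Hence $\alpha_\rho(f)\ge1/2+\rho\delta-O(\delta^2)$.

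The attack removes the twin of each secret target, unless that twin is itself secret. So $r=(\delta+o(1))k$. Tell the seeker how many secret links lie in $X_1$. By symmetry, all non-edges of $X_1$ are then equally likely to be secret, and so are all non-edges of the background. With probability $1-o(1)$, both probabilities are $(1+o(1))k/N$; in that case mark all secret links. The observation gives $\Perf(g)\le1/2+O(\delta^2)$. The loss is at least $(\rho-O(\delta))r/k$.

\medskip\noindent\textbf{Additions.} Let $j=\lceil k/\ln k\rceil$. For an integer $w$, put $z=\lceil\delta^2\lambda w\rceil$, and take the largest $w$ with $j(w+z/\delta)\le m$. Then $w=\Theta(L\ln k)$. Divide $X_1$ into $j$ \emph{groups}, each consisting of $\lambda w+z$ equal \emph{cells}. This is possible because there are $O(m)=o(N)$ cells. For every $\lambda$-set of cells in a group, reserve one pair, called its \emph{veto}. This uses at most $kL^{\lambda+o(1)}=o(N)$ pairs, because $N=kL^\Lambda$.

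In each group, choose $w$ disjoint $\lambda$-sets of cells uniformly at random, and make their vetoes edges. In each of the other $z$ cells, make one uniformly random pair a target. Add background edges to reach a total of $m$, so that $m'=m-jw=(1+o(1))jz/\delta$.

The predictor $f$ lists the reserved pairs, then the cells for which it sees no veto, then the background in random order, then the rest. The second block has expected size at most $(1-\rho+\delta^2+o(1))\delta N$. Up to $o(1)$, a secret veto has gain $1$, a secret target at least $1-\delta$, and a secret background edge at least $(1+\delta)/2-\delta(1-\rho+\delta^2)$ in expectation. Hence
\[
k\,\alpha_\rho(f)\ge(k-k')+\big(1/2+\rho\delta-O(\delta^2)\big)k'.
\]

In each group, the attack divides the cells of the secret targets at random into $\lambda$-sets, leaving fewer than $\lambda$ cells over, and adds the corresponding vetoes. Since $j=o(k)$, we have $\lambda a=(\delta+o(1))k'$.

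Tell the seeker the numbers of secret targets and secret vetoes in each group, and the number of secret background edges. Call a group \emph{typical} if it has at most $(1+\delta^2/2)\delta k'/j$ secret targets and at most $2k/j=o(w)$ secret vetoes. Mark the vetoed secret targets in typical groups. Mark the secret background edges if they number at most $(1+\delta^2)(1-\delta)k'$. All these counts are hypergeometric with means tending to infinity. By Chebyshev's inequality and Cauchy--Schwarz, the expected number of unmarked secret targets and background edges is $o(k)$.

The construction and the attack are invariant under permuting the cells of a group, the pairs of a cell, or the background pairs. The published vetoes cover disjoint sets of cells. Given the seeker's information, all pairs in the vetoed cells of a group are therefore equally likely to be marked. In a typical group there are at least $(1-o(1))\delta N/(j(1+\delta^2))$ such pairs, so each is marked with probability at most $(1+2\delta^2)k'/N$. The same bound holds in the background. Conceding all secret vetoes to the seeker, we obtain
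\[
k\,\Perf(g)\le(k-k')+(1/2+\delta^2)k'+o(k).
\]
The loss is at least $(\rho-O(\delta))\lambda a/k$. In both constructions, taking $\delta$ small in terms of $\rho\zeta$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{t:oracle}}\label{s:oracle}

\begin{proof}
Let $E$ be a uniformly random set of $n$ pairs, and let $C\subseteq E$ be a uniformly random set of $j=\lceil n^{1/3}\rceil$ edges. Say that $S$ \emph{unlocks} $f$ if $|S|\le n$ and $|S\cap C|\ge\rho j/2$. On such an input, $f$ lists $E\setminus S$ first. On any other input, it lists the non-edges in random order. For every $E$ and $C$ we have $\alpha_\rho(f)=1-o(1)$.

The attack removes $C\setminus H$. Given $B$, each of $C$ and $H$ is a uniformly random subset of $X\setminus B$ of its size. Run the defence against an oracle that is never unlocked. Its queries and output are then independent of $(C,H)$ given $B$, so its performance is at most $1/2+o(1)$. Each query would unlock $f$ with probability at most $2^j(n/(N-n))^{\rho j/2}\le4^{-j}$ for large $n$. With probability $1-o(1)$ none of the at most $2^j$ queries does, and the run coincides with the run against $f$. Averaging gives a fixed $E$ and $C$ with the required property.
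\end{proof}

\end{document}
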